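# A short proof that the cain is a graphoid and a strong separoid

Claude

*Autonomous unpublished manuscript*

**Abstract** The cain of Wang (2010) is an algebraic model, over a Boolean algebra, of the products and marginals of probability density functions. Wang's main theorem is that its conditional independence relation is a graphoid and a strong separoid. We derive both statements from one lemma, which gives an explicit formula for the least part of a condition that must be retained. The proof of the lemma uses a single marginalization and makes no disjointness assumption.

**Keywords** Cain · Conditional independence · Graphoid · Markov boundary · Separoid

## 1 Introduction

Reasoning about conditional independence (CI) usually rests on a few formal rules, isolated by Dawid (1979) and Spohn (1980). These rules became the axioms of the *graphoid* of Pearl and Paz (1987) and of the *separoid* of Dawid (2001). Several authors have derived them from more primitive laws of multiplication and marginalization. Shenoy (1994) did this for valuation-based systems and Hannula (2023) for semiring relations, in each case under suitable positivity assumptions.

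Wang (2007, 2010) introduced the *cain* for this purpose, and showed that its CI relation is a graphoid and a strong separoid (Wang 2010, Theorems 18 and 19). That proof first develops a calculus of coin equations. The calculus includes two lemmas on integrability, a law of normalization, a law of marginalization and a rule for intersecting conditions. The axioms are then verified by separate computations.

Our aim is to prove the same theorems without this calculus. For elements $x$ and $u$ we write down an element $m(x,u)$ with the following property: a condition $z\le u$ gives the same conditional coin of $x$ as $u$ does exactly when $z\ge m(x,u)$. The conditions that can replace $u$ therefore form an interval. Decomposition and weak union hold because an interval is convex, and intersection holds because it is closed under meets. The other axioms are immediate from the definition of CI.

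The idea of a least sufficient condition is well known. It appears as the Markov boundary of Pearl (1988), whose uniqueness is usually deduced *from* the graphoid axioms. It also appears as the projection of one $\sigma$-algebra on another (van Putten and van Schuppen 1985). Hayashi and Zhao (2026, Proposition 5) use a minimal sufficient algebra to give a short proof of the intersection property for quantum states with a full-rank marginal. The one marginalization we perform is the familiar one for densities, which also underlies Eq. (18) of Wang (2010). What we add is the formula for $m(x,u)$ in a cain, together with the observation that this marginalization also proves the minimality of $m(x,u)$, even when $x$ and $u$ overlap.

Sections 2 and 3 recall the definitions, and Sect. 3 ends with the lemma. Section 4 deduces the two theorems. Section 5 compares the proofs and comments on an axiom that we do not need.

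## 2 The cainoid

### 2.1 Coins

Let $\mathbb L$ be a Boolean algebra with bottom $\emptyset$ and complementation $x\mapsto\bar x$. An element is *nontrivial* if it differs from $\emptyset$. Elements are *mutually exclusive* if any two of them have meet $\emptyset$.

**Definition 1** *(cainoid)* A *cainoid* $\mathfrak C$ on $\mathbb L$ is a commutative monoid generated by symbols $\mathbb T^x_y$ $(x,y\in\mathbb L)$, with unit $1=\mathbb T^\emptyset_\emptyset$, in which

$$\mathbb T^x\,\mathbb T_x=1\quad\text{for all }x,\qquad \mathbb T^x_y=\mathbb T^{x\vee y}\,\mathbb T_y\quad\text{for }x>\emptyset .$$

Here $\mathbb T^x=\mathbb T^x_\emptyset$ and $\mathbb T_y=\mathbb T^\emptyset_y$. The elements of $\mathfrak C$ are called *coins*.

These are Wang's axioms C1–C5. They make $\mathfrak C$ an Abelian group generated by the coins $\mathbb T^x$, which play the part of joint densities. For all $x,y\in\mathbb L$ we define the *conditional coin*

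$$[x\mid y]=\mathbb T^{x\vee y}(\mathbb T^y)^{-1}. \tag{1}$$

Thus $[x\mid y]=\mathbb T^x_y$ whenever $x$ is nontrivial.

### 2.2 Contexts

A coin $\mathbb T^x$ is *prime* if it is not a product of integer powers of coins $\mathbb T^y$ with $y<x$. A *canonical expression* of a coin $K$ is a product

$$K=(\mathbb T^{x_1})^{n_1}\cdots(\mathbb T^{x_r})^{n_r}$$

of nonzero powers of primes with distinct $x_i$. The *context* of $K$ is $\mathfrak I(K)=x_1\vee\cdots\vee x_r$, the empty join being $\emptyset$.

The axioms of a cain are formulated in terms of $\mathfrak I$. They presuppose that every coin has a well-defined context and that

$$\mathfrak I(\mathbb T^x)=x \tag{2}$$

(Wang 2010, Definition 4 and Notation 2). We adopt the same setting.

Dividing a canonical expression of $K$ by one of $L$ and collecting equal factors introduces no new primes. Hence

$$\mathfrak I(KL^{-1})\le \mathfrak I(K)\vee\mathfrak I(L). \tag{3}$$

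## 3 The cain

### 3.1 Marginalization

A coin $K$ is *$t$-integrable* if $t\le\mathfrak I(K)$.

**Definition 2** *(cain)* A *cain* is a cainoid in which each $t$-integrable coin $K$ is assigned a coin $\int K\,\mathrm dt$, subject to the following rules.

- **M1.** If $t\le u$, then $\int\mathbb T^u\,\mathrm dt=\mathbb T^{u\wedge\bar t}$.
- **M2.** If $s\wedge t=s\wedge\mathfrak I(L)=t\wedge\mathfrak I(K)=\emptyset$ and all three integrals are defined, then $\int KL\,\mathrm d(s\vee t)=\int K\,\mathrm ds\int L\,\mathrm dt$.
- **M3.** $\int K\,\mathrm d\emptyset=K$ for every coin $K$.

These are Eqs. (15)–(17) of Wang (2010). Wang also prescribes the context of $\int K\,\mathrm dt$. Our proof is valid with or without that requirement; see Sect. 5.

### 3.2 The least sufficient condition

For $x,u\in\mathbb L$, put

$$m(x,u)=u\wedge\bigl(x\vee\mathfrak I([x\mid u])\bigr).$$

This is the part of $u$ that lies in $x$ or actually occurs in $[x\mid u]$.

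**Lemma 1** *In a cain, for all $x\in\mathbb L$ and all $z\le u$,*

$$[x\mid z]=[x\mid u]\iff m(x,u)\le z .$$

*Proof* Write $K=[x\mid u]$ and $m=m(x,u)$.

"$\Leftarrow$". Let $t=u\wedge\bar z$. Then $t\wedge(x\vee\mathfrak I(K))=m\wedge\bar z=\emptyset$, so $t$ is disjoint from both $x$ and $\mathfrak I(K)$. We therefore have $u\wedge\bar t=z$ and $(x\vee u)\wedge\bar t=x\vee z$. By (2), both $\mathbb T^u$ and $K\,\mathbb T^u=\mathbb T^{x\vee u}$ are $t$-integrable. Hence M1–M3, with $s=\emptyset$ in M2, give

$$\mathbb T^{x\vee z}=\int\mathbb T^{x\vee u}\,\mathrm dt=\int K\,\mathrm d\emptyset\int\mathbb T^u\,\mathrm dt=K\,\mathbb T^z .$$

That is, $[x\mid z]=K$.

"$\Rightarrow$". If $K=[x\mid z]$, then $\mathfrak I(K)\le x\vee z$ by (1)–(3). So $v=u\wedge(x\vee z)$ satisfies $m\le v\le u$, and the first part gives $[x\mid v]=K=[x\mid z]$. Since $z\le v\le x\vee z$, we have $x\vee v=x\vee z$. Cancelling $\mathbb T^{x\vee z}$ leaves $\mathbb T^v=\mathbb T^z$. By (2), $z=v\ge m$. □

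## 4 Conditional independence

### 4.1 Definition

**Definition 3** *(conditional independence)* For $x,y,z\in\mathbb L$, we write $x\perp\!\!\!\perp y\mid z$ if

$$[x\mid y\vee z]=[x\mid z]. \tag{4}$$

Multiplying by $[y\mid z]$ shows that (4) is equivalent to

$$[x\vee y\mid z]=[x\mid z]\,[y\mid z]. \tag{5}$$

For nontrivial $x,y,z$, (5) is the identity $\mathbb T^{x\vee y}_z=\mathbb T^x_z\mathbb T^y_z$, which defines the relation in Theorems 18 and 19 of Wang (2010). We allow trivial elements as well, so the results below contain those theorems.

### 4.2 The separoid

**Definition 4** *(strong separoid)* A ternary relation $\cdot\perp\cdot\mid\cdot$ on a lattice is a *strong separoid* if the following hold for all $x,y,z,w$.

- **P1.** $x\perp y\mid x$.
- **P2.** If $x\perp y\mid z$, then $y\perp x\mid z$.
- **P3.** If $x\perp y\mid z$ and $w\le y$, then $x\perp w\mid z$.
- **P4.** If $x\perp y\mid z$ and $w\le y$, then $x\perp y\mid(z\vee w)$.
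- **P5.** If $x\perp y\mid z$ and $x\perp w\mid(y\vee z)$, then $x\perp(y\vee w)\mid z$.
- **P6.** If $z,w\le y$, $x\perp y\mid z$ and $x\perp y\mid w$, then $x\perp y\mid(z\wedge w)$.

**Theorem 1** *For every cain on a Boolean algebra, the relation $\perp\!\!\!\perp$ is a strong separoid.*

*Proof* "P1". Both $[x\mid y\vee x]$ and $[x\mid x]$ equal $1$.

"P2". Equation (5) is symmetric in $x$ and $y$.

"P3" and "P4". By Lemma 1, $m(x,y\vee z)\le z\le z\vee w\le y\vee z$. By Lemma 1 again, $[x\mid z]=[x\mid z\vee w]=[x\mid y\vee z]$. The first equality is the conclusion of P3, and the second is that of P4.

"P5". The hypotheses read $[x\mid w\vee y\vee z]=[x\mid y\vee z]=[x\mid z]$, and equality of the outer terms is the conclusion.

"P6". By Lemma 1, the hypotheses say that $m(x,y)\le z$ and $m(x,y)\le w$, and the conclusion says that $m(x,y)\le z\wedge w$. □

### 4.3 The graphoid

**Definition 5** *(graphoid)* A ternary relation $\cdot\perp\cdot\mid\cdot$ on $\mathbb L$ is a *graphoid* if the following hold for all nontrivial, mutually exclusive elements.

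- **G1** (symmetry). If $x\perp y\mid z$, then $y\perp x\mid z$.
- **G2** (decomposition). If $x\perp(y\vee w)\mid z$, then $x\perp y\mid z$.
- **G3** (weak union). If $x\perp(y\vee z)\mid w$, then $x\perp y\mid(z\vee w)$.
- **G4** (contraction). If $x\perp y\mid(z\vee w)$ and $x\perp z\mid w$, then $x\perp(y\vee z)\mid w$.
- **G5** (intersection). If $x\perp y\mid(z\vee w)$ and $x\perp z\mid(y\vee w)$, then $x\perp(y\vee z)\mid w$.

**Theorem 2** *For every cain on a Boolean algebra, the relation $\perp\!\!\!\perp$ is a graphoid.*

*Proof* G1, G2 and G4 are instances of P2, P3 and P5. Put $m=m(x,y\vee z\vee w)$. By Lemma 1, G3 says that $m\le w$ implies $m\le z\vee w$, which is clear. Likewise, G5 says that $m\le z\vee w$ and $m\le y\vee w$ imply $m\le w$. This holds because $(z\vee w)\wedge(y\vee w)=(y\wedge z)\vee w=w$. □

## 5 Discussions

Lemma 1 takes over the work done in Wang (2010) by Lemmas 5–7 and Theorems 4–6, 8, 9 and 14–17. Two features account for the saving. First, the only coins we integrate over a nontrivial element have the form $\mathbb T^a$, so their integrability is read off from (2). Second, the term $u\wedge x$ in $m(x,u)$ handles overlapping arguments with no separate case. The original proof of P3 invokes the law of marginalization, which is stated only for $x\wedge y=\emptyset$, although P3 carries no such restriction.

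The requirement left out of Definition 2 is Eq. (11) of Wang (2010). Read literally, it says that

$$\mathfrak I\Bigl(\int K\,\mathrm dt\Bigr)=\mathfrak I(K)\wedge\bar t . \tag{6}$$

An inequality $\le$ was presumably intended, because equality forces any two exclusive elements to be independent (see the Appendix). Theorems 1 and 2 hold under either reading, and their proofs make no use of this degeneracy.

In fact, the proofs use only the Abelian group laws, (1)–(3) and M1–M3. They therefore apply unchanged to the group of positive functions on a finite product of finite sets. There $\mathfrak I(K)$ is the set of coordinates on which $K$ depends, and $\int$ is summation. The $\mathbb T^x$ are the marginals of a strictly positive distribution, each assumed to depend on all of its coordinates so that (2) holds. The table $\frac1{10}\left(\begin{smallmatrix}1&2\\3&4\end{smallmatrix}\right)$ is an example with dependent variables.

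## Appendix

We justify the remark on (6), which is not used in Sects. 2–4. Assume (6), let $x\wedge y=\emptyset$ and put $K=[x\mid y]$. By (2) and (3), $\mathfrak I(\mathbb T_y)\le y$ and

$$x\vee y=\mathfrak I\bigl(K(\mathbb T_y)^{-1}\bigr)\le\mathfrak I(K)\vee y .$$

Hence $x\le\mathfrak I(K)$, and M1–M3 give

$$\int K\,\mathrm dx=\mathbb T_y\int\mathbb T^{x\vee y}\,\mathrm dx=\mathbb T_y\mathbb T^y=1 .$$

Now (6) yields $\mathfrak I(K)\le x$, so $m(x,y)=\emptyset$. By Lemma 1, $[x\mid y]=[x\mid\emptyset]$, that is, $\mathbb T^{x\vee y}=\mathbb T^x\mathbb T^y$. □
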